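# Targeting Is Learning: Stochastic TMLE from an Arbitrary Initial Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted minimum loss-based estimation (TMLE) adjusts an initial estimator in as many directions as the target has coordinates. Its guarantees presume that the nuisance, or enough of it, has already been learned. We prove that mini-batch targeting can remove this presumption. Take the flow of the efficient influence function as the fluctuation submodel, and alternate small and large mini-batches. For a treatment-specific outcome regression with no smoothness, the iterates then converge almost surely to the *entire true regression function*, even if the initial regression and the propensity score are both wrong. Linear targets together with one nonlinear coordinate, such as a second moment, suffice, and so does a suitable two-dimensional target. In exponential families, convergence is geometric for almost every target of dimension at least two. There, a stochastic phase on $O_P(\sqrt n\log^3 n)$ observations and one full-batch step give an efficient estimator from any initialization. Full-batch TMLE with the same loss and submodel can remain inconsistent however long it runs.

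## 1 Introduction

TMLE [1] turns a preliminary fit into a plug-in estimator of a $d$-dimensional parameter. It repeatedly minimizes a loss along a $d$-dimensional submodel until the efficient influence function (EIF) has empirical mean zero.

These $d$ equations do not determine the nuisance. Their roots form a manifold of codimension $d$, and TMLE stops at a root selected by the initial fit. Efficiency therefore requires accurate initial estimators, and even double robustness requires one of them to be consistent.

Li, Wang and Gan [2] introduced stochastic TMLE (STMLE), which fits each fluctuation on a mini-batch to save computation. They also suggested a statistical benefit: batch noise may move the iterate to a better root. Their improvement theorem assumes finitely many reachable roots, and assumes that the last batch selects the root it fits best. They leave the escape mechanism, and robustness to initialization, as open directions. We ask the strongest form of their question: *can mini-batch targeting alone repair a wrong initial estimator?*

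**Table 1:** Guarantees from an inconsistent initial fit.

| Batches | Model | Target | Conclusion | Reference |
|---|---|---|---|---|
| Full | General | Nondegenerate | Trapped near spurious roots | Proposition 2.3 |
| Alternating | Nonparametric | Linear, plus one nonlinear coordinate | Nuisance learned | Theorem 4.1(a) |
| Alternating | Nonparametric | Mean and a companion, $d=2$ | Nuisance learned | Theorem 4.1(b) |
| Alternating | Exponential family | Almost any, $d\ge2$ | Geometric rate, efficiency | Theorems 4.4, 4.5 |

**Technical Challenges.** Each update has $d$ degrees of freedom, whereas the error may be infinite-dimensional. New directions arise only because successive updates fail to commute. Being able to reach those directions is not enough, since noise could push either way along them. The useful effects can also be of arbitrarily high order in the noise, so an expansion of fixed order cannot capture them all.

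**Our Contributions.** We use an exact property of flows: after any step, the new submodel still passes through the old fit. A large batch can therefore always undo the step made by a small batch. It can usually do better, because the new submodel crosses the old fit in *different directions*. We identify these directions and prove that they detect every error in the nuisance. We then show that batch sampling generates enough of them. The algorithm uses no injected noise, acceptance test or enlarged submodel.

### 1.1 Related Work

The closest work is [2]. Li and Gan [3] study the convergence of deterministic TMLE to an EIF root. Liu, Lopatto and Malenica [4] derive efficiency from the targeting dynamics for weighted treatment effects, under local conditions on the initial fit. Higher-order TMLE [5] and kernel debiased plug-in estimation [6] solve additional score equations by explicitly adding fluctuation directions. We know of no earlier result in which targeting a fixed finite-dimensional parameter learns the whole nuisance. Each ray of our submodel is a universal least favorable submodel in the sense of van der Laan and Gruber [7].

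Motion along Lie brackets is classical in control theory [8], as is the generic controllability of two vector fields [9]. Related ideas give interpolation by controlled ODEs [10] and optimization by designed oscillations [11]. Perturbing and then reoptimizing resembles basin hopping [12], and noise-driven motion along a solution manifold is known for SGD [13]. Our Fourier argument follows the universal approximation proofs of Cybenko and Hornik [14, 15].

## 2 Stochastic TMLE Revisited

**Setup and Notation.** Observations are i.i.d. from $P_0$, and $P_n$ is their empirical law. The nuisance $Q$ has coordinates in a Banach space, such as a parameter vector or a bounded logit function. The risk $R(Q)=P_0\mathcal L(Q)$ is minimized at the truth $Q^\star$. Let $D^*(Q)$ be the $Q$-component of the EIF of $\Psi\in\mathbb R^d$.

The fluctuation directions are vector fields $X_1,\dots,X_d$ satisfying
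$$X_j\mathcal L(Q)(o)=-D_j^*(Q)(o),$$
where $Xf$ is the derivative of $f$ along $X$. We write $\epsilon\cdot X=\sum_j\epsilon_jX_j$ and $\operatorname{ad}_XY=[X,Y]$. Positive constants $c,C$ may change between occurrences.

**Definition 2.1** (Flow Submodel). Let $\Phi_\epsilon Q$ be the solution at time one of $\dot Q_t=(\epsilon\cdot X)(Q_t)$, started at $Q$. The submodel through $Q$ is $\{\Phi_\epsilon Q:\epsilon\in\mathcal E\}$, where $\mathcal E=\{|\epsilon|\le r\}$.

This submodel satisfies the usual score condition. It is also reversible:
$$\Phi_{-\epsilon}\Phi_\epsilon Q=Q.\tag{1}$$

**Algorithm Overview.** A *targeting step* on a batch $\mathcal B$ replaces $Q$ by $\Phi_{\hat\epsilon}Q$, where
$$\hat\epsilon\in\arg\min_{\epsilon\in\mathcal E}\sum_{i\in\mathcal B}\mathcal L(\Phi_\epsilon Q)(O_i).$$
Ties are broken by any measurable rule, and boundary minimizers are allowed. Classical TMLE uses the full sample at each step. STMLE uses a mini-batch.

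**Regularity Conditions.** We verify the following assumption in both applications.

**Assumption 2.2** (Smoothness). The fields and the loss are smooth in $Q$, with each derivative bounded on bounded sets, uniformly in $o$. For the fits under consideration the flows exist, and the first two derivatives of $\epsilon\mapsto\mathcal L(\Phi_\epsilon Q)(o)$ are bounded on $\mathcal E$ by a common constant $\Lambda$.

**Proposition 2.3** (Full-Batch Trap). *Suppose $\Sigma=(X_iX_jR(Q^\star))_{ij}$ is positive definite. There are $r_0,c,C>0$ such that, for each $r\le r_0$, the following holds with probability tending to one. For every $Q_0$ with $\|Q_0-Q^\star\|\le r_0$ and $|P_nD^*(Q_0)|\le cr$, the full-batch steps $\epsilon_k$ and iterates $Q_k$ satisfy*
$$\sum_k|\epsilon_k|+\sup_k\|Q_k-Q_0\|\le C\,|P_nD^*(Q_0)|.$$

The derivative of $Q\mapsto P_0D^*(Q)$ at $Q^\star$ along the fields is $-\Sigma$. Its nearby zeros therefore form a manifold of codimension $d$. Started at any of them, full-batch TMLE moves only $O_P(n^{-1/2})$ in total.

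## 3 Round-Trip Stochastic TMLE

Our algorithm is STMLE with an alternating schedule of batch sizes. All batches are fresh, as in a single pass through the data.

> **Algorithm 1** Round-Trip STMLE
>
> **Input:** Initial fit $Q_0$, a law for small batch sizes, large batch sizes $N_k$.
>
> For $k=0,1,2,\dots$:
> 1. Draw $B_k$ from the given law, independently of everything else.
> 2. *Kick:* take a targeting step from $Q_k$ on $B_k$ observations, obtaining $Q_k^+=\Phi_{\epsilon_k}Q_k$.
> 3. *Return:* take a targeting step from $Q_k^+$ on $N_k$ observations, obtaining $Q_{k+1}$.

Throughout, $B_k\ge1$ has finite mean and unbounded support. One plus a Poisson variable with any positive mean will do.

### 3.1 Convergence

Define the best risk along a submodel, and the gain from a kick, by
$$V(Q)=\min_{\epsilon\in\mathcal E}R(\Phi_\epsilon Q),\qquad \gamma(Q,\epsilon)=R(Q)-V(\Phi_\epsilon Q).$$

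**Theorem 3.1** (No Kick Is Harmful). *We have $\gamma(Q,\epsilon)\ge0$ for every $\epsilon\in\mathcal E$. With $\gamma_k=\gamma(Q_k,\epsilon_k)$,*
$$R(Q_{k+1})=R(Q_k)-\gamma_k+\zeta_k,\qquad \zeta_k\ge0,\quad \mathbb E\zeta_k\le CN_k^{-1/2}.\tag{2}$$
*If $\sum_kN_k^{-1/2}<\infty$, then $\sum_k\mathbb E\gamma_k<\infty$, and $\sup_kR(Q_k)<\infty$ almost surely.*

The first assertion also holds for the empirical risk. With the flow submodel, one STMLE step followed by classical TMLE thus never increases the empirical loss, whichever batch is drawn.

### 3.2 Escaping Spurious Roots

The submodel through $\Phi_\epsilon Q$ crosses $Q$ with tangent vectors
$$U_j^\epsilon(Q)=\int_0^1\big(D\Phi_{t\epsilon}(Q)\big)^{-1}X_j(\Phi_{t\epsilon}Q)\,dt.\tag{3}$$
The Taylor term of degree $m$ in $\epsilon$ is $\operatorname{ad}_{\epsilon\cdot X}^mX_j/(m+1)!$ (Appendix A). These terms define a hierarchy of score equations,
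$$\big(\operatorname{ad}_{\epsilon\cdot X}^mX_j\big)R(Q)=0\qquad\text{for all }m\ge0,\ \epsilon\in\mathbb R^d,\ j\le d.\tag{4}$$
The EIF equation is the layer $m=0$.

**Theorem 3.2** (Escape). *For $|\epsilon|\le r/2$,*
$$\gamma(Q,\epsilon)\ge\frac{\min(1,r/2)}{2\Lambda}\sum_{j=1}^d\big(U_j^\epsilon R(Q)\big)^2.\tag{5}$$
*Suppose also that zero is the unique minimizer of $\epsilon\mapsto R(\Phi_\epsilon Q)$, with positive definite Hessian, and that $D^*(Q)$ has nonsingular covariance. If any equation in (4) fails, then a kick from a batch of size $B$ has strictly positive gain with probability tending to one as $B\to\infty$.*

## 4 Learning the Nuisance

### 4.1 Nonparametric Outcome Regression

Let $O=(W,A,Y)$, where $A,Y$ are binary and $W$ has an arbitrary law $P_W$ on $[0,1]^p$. For some $\kappa>0$, assume
$$Q^\star(w)=P_0(Y=1\mid A=1,W=w)\in[\kappa,1-\kappa],\qquad g^\star(w)=P_0(A=1\mid W=w)\ge\kappa.$$
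Both functions need only be measurable. Fix any working propensity $g$ with values in $[\kappa,1]$, correct or not.

For a feature vector $z(w)$, consider the target
$$\Psi(Q)=\Big(\mathbb E[z(W)Q(W)],\ \mathbb E\,\varphi(W,Q(W))\Big).$$
Use the coordinate $\eta=\operatorname{logit}Q$, the supremum norm, and the weighted logistic loss
$$\mathcal L=\frac{A}{g(W)}\big\{\log(1+e^{\eta(W)})-Y\eta(W)\big\}.$$
Put $\sigma(w,u)=\partial_q\varphi(w,q)|_{q=\operatorname{expit}u}$. Then $D^*=(A/g)(z,\sigma)(Y-Q)$. For $\epsilon=(a,b)$, the flow is one scalar equation for each $w$:
$$\dot\eta(w)=a\cdot z(w)+b\,\sigma(w,\eta(w)).\tag{6}$$

We treat two kinds of target.

**(a)** Let $z=(1,w)$, and let $\varphi=\varphi(q)$ be real-analytic on a neighborhood of $[0,1]$ and not affine. For $\varphi=q^2$, the target determines the treatment-specific mean, the best linear approximation of $Q$, and the variance of $Q(W)$.

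**(b)** Let $z=1$, so that $d=2$ and $\Psi_1$ is the treatment-specific mean. Define the companion coordinate by
$$\sigma(w,u)=\sum_{j\ge1}2^{-j}e^{-\xi_j}\cos(\xi_ju+\omega_j\cdot w),$$
where $(\xi_j,\omega_j)$ is dense in $(0,\infty)\times\mathbb R^p$ and the $\xi_j$ are distinct.

**Theorem 4.1** (Consistency from Any Initial Fit). *In either case, let $r>0$, let $\operatorname{logit}Q_0$ be any bounded measurable function, and let $\sum_kN_k^{-1/2}<\infty$. Then Algorithm 1 satisfies*
$$\|Q_k-Q^\star\|_{L^2(P_W)}\to0\quad\text{and}\quad\Psi(Q_k)\to\Psi(Q^\star)\qquad\text{almost surely.}$$

The nonlinearity condition in (a) is necessary. If $\varphi$ is affine, every iterate remains in $\eta_0+\operatorname{span}(z)$. Likewise, with a scalar target every iterate remains on the single integral curve through $Q_0$.

The mechanism is visible in (3). A kick $(a,0)$ exposes the direction $\int_0^1\sigma(w,\eta+ta\cdot z)\,dt$. For $\varphi=q^2$ this is an average of sigmoid units, so the round trips act like boosting with random neural features.

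**Separation from the full batch.** Take case (a) with $\varphi=q^2$, $g=g^\star$ and small $r$. Suppose $W$ has infinite support and $1,W_1,\dots,W_p,Q^\star(W)$ are linearly independent. Then $\Sigma$ is positive definite, and there are population roots $Q_0\ne Q^\star$ arbitrarily near the truth. Each satisfies $\mathbb E[Q_0(Q^\star-Q_0)]=0$, so
$$\Psi_d(Q_0)=\Psi_d(Q^\star)-\|Q_0-Q^\star\|_{L^2(P_W)}^2.$$
By Proposition 2.3, full-batch TMLE started there is inconsistent for $\Psi_d$. Algorithm 1 is consistent with the same start, loss and submodel.

**Corollary 4.2** (Randomized Trials). *Suppose additionally that $g=g^\star$. Run Algorithm 1 on the first $\lfloor\sqrt n\rfloor$ observations. On the rest, fit a logistic intercept by minimizing the loss, and average the updated regression. This estimator of the treatment-specific mean is asymptotically efficient, whatever the initial fit.*

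### 4.2 Generic Targets and Efficient Inference

Now let the model be an exponential family with densities $\exp\{\theta\cdot T(o)-F(\theta)\}$, $\theta\in\mathbb R^p$. Assume $T$ is bounded and $I=\nabla^2F$ is positive definite. This includes the nonparametric model of positive laws on any finite sample space. For log loss and a smooth target $\Psi$, the fields are $X_j=I^{-1}\nabla\Psi_j$.

**Definition 4.3** (Revealing Target). A target is *revealing* if, at every $\theta$, the vectors $\operatorname{ad}_{\epsilon\cdot X}^mX_j(\theta)$ span $\mathbb R^p$ as $m$, $\epsilon$ and $j$ vary.

**Theorem 4.4** (Two Coordinates Suffice). *Let $\Psi$ be smooth and $d\ge2$. For Lebesgue-almost every polynomial map $\pi$ of degree at most $2p$, the target $\Psi+\pi$ is revealing. If $\nabla\Psi_1$ never vanishes, it suffices to perturb $\Psi_2$.*

In particular, a scalar parameter with nonvanishing gradient becomes revealing when paired with one random polynomial, however large $p$ is.

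**Theorem 4.5** (Efficiency from Any Initial Fit). *Let $\Psi$ be revealing, with derivative of rank $d$ at the truth $\theta^\star$. For every $\theta_0$ there is $r_0>0$ such that the following holds for each fixed $r\le r_0$.*

*(i) With $N_k=N$, there are $c,C>0$, independent of $K$ and $N$, and events $\Omega_K$ with $\mathbb P(\Omega_K)\ge1-CKN^{-1/2}$, such that*
$$\mathbb E\big[|\theta_K-\theta^\star|^2\,\mathbf 1_{\Omega_K}\big]\le C\big(e^{-cK}+N^{-1}\big).$$

*(ii) Take $K=\lceil\log^2n\rceil$ and $N=\lceil\sqrt n\log n\rceil$. Obtain $\hat\theta$ from $\theta_K$ by one full-batch step. Then*
$$\Psi(\hat\theta)-\Psi(\theta^\star)=P_nD^*(\theta^\star)+o_P(n^{-1/2}).$$

The stochastic phase in (ii) reads only $O_P(\sqrt n\log^3n)$ observations. It produces the $o_P(n^{-1/4})$ nuisance accuracy that the classical theory assumes.

## 5 Conclusion & Future Work

Batch size can change what TMLE converges to. Full-batch targeting may stop once $d$ equations hold. Alternating batches continue to make progress on an infinite hierarchy of equations, which can determine the whole nuisance. Two questions remain open: the nonparametric rate of convergence, and how much of the hierarchy is solved when the batch size is constant.

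# Appendix

## A Technical Background

### A.1 Error of One Targeting Step

Suppose $f_0=0$ and $|f_\epsilon-f_{\epsilon'}|\le\Lambda|\epsilon-\epsilon'|$ on $\mathcal E$. For $N$ i.i.d. observations from any law $P$, the bracketing maximal inequality [16, Example 19.7 and Corollary 19.35] gives
$$\mathbb E\sup_\epsilon|(P_N-P)f_\epsilon|\le CN^{-1/2},$$
where $C$ depends only on $d,r,\Lambda$. Take $f_\epsilon=\mathcal L(\Phi_\epsilon Q)-\mathcal L(Q)$. The excess risk of the batch minimizer is at most twice this supremum, so
$$\mathbb E\Big[P\mathcal L(\Phi_{\hat\epsilon}Q)-\min_\epsilon P\mathcal L(\Phi_\epsilon Q)\Big]\le CN^{-1/2}.\tag{7}$$

### A.2 Return Directions

We claim that
$$\partial_{\epsilon'_j}\Phi_{\epsilon'}\Phi_\epsilon Q\,\big|_{\epsilon'=-\epsilon}=U_j^\epsilon(Q).\tag{8}$$
At time $1-t$ the return trajectory is at $\Phi_{t\epsilon}Q$. Changing $\epsilon'_j$ perturbs its velocity by $X_j(\Phi_{t\epsilon}Q)$. The remaining flow is $\Phi_{-t\epsilon}$, whose derivative there is $(D\Phi_{t\epsilon}(Q))^{-1}$. Variation of constants gives (8).

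The integrand of (3) is the pullback $\Phi_{t\epsilon}^*X_j$. For any field $Y$, we have $\frac d{dt}\Phi_{t\epsilon}^*Y=\Phi_{t\epsilon}^*[\epsilon\cdot X,Y]$. Repeated differentiation, followed by integration in $t$, gives the Taylor terms stated after (3).

## B Extra Discussions

**The choice of submodel.** The common submodel $Q+\epsilon\cdot X(Q)$ freezes the direction and generally violates (1) at second order. Our results do not cover it. They also assume that each $d$-dimensional subproblem is minimized globally.

**Limitations.** Theorem 4.1 gives no rate. The global proofs use batches of small but positive probability, so their constants may be poor, and we do not control their dependence on $p$. We make no claim that Algorithm 1 outperforms a good nuisance learner in practice.

## C Proof of Proposition 2.3

*Proof.* Write $R_n=P_n\mathcal L$, $s=(X_jR_n)_j=-P_nD^*$, and $M_n=(X_iX_jR_n)_{ij}$. Near $Q^\star$, the map $M_n$ is Lipschitz with a deterministic constant. Also $M_n(Q^\star)\to\Sigma$ in probability, and $\Sigma$ is symmetric because $Q^\star$ is a critical point of $R$. For any $\delta>0$ there is therefore a fixed ball about $Q^\star$ on which $\|M_n-\Sigma\|\le\delta$, with probability tending to one.

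Integrating along a flow inside this ball gives, with $s=s(Q)$,
$$R_n(\Phi_\epsilon Q)-R_n(Q)=s\cdot\epsilon+\tfrac12\epsilon^\top\Sigma\epsilon+O(\delta|\epsilon|^2),\qquad s(\Phi_\epsilon Q)=s+\Sigma\epsilon+O(\delta|\epsilon|).$$
Let $\epsilon$ be the minimizer and let $\delta$ be small. Comparison with zero gives $|\epsilon|\le C|s|$. If $|s|\le cr$, then $-\Sigma^{-1}s\in\mathcal E$, and comparison with this point gives $|s+\Sigma\epsilon|^2\le C\delta|s|^2$. Hence $|s(\Phi_\epsilon Q)|\le|s|/2$ once $\delta$ is small enough.

By induction, $|\epsilon_k|\le C2^{-k}|s(Q_0)|$. The fields are bounded on the ball, so the total displacement is at most $C|s(Q_0)|$. For small $r_0$, this keeps every iterate and its submodel inside the ball, which closes the induction. ∎

## D Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Since $-\epsilon\in\mathcal E$, identity (1) gives $V(\Phi_\epsilon Q)\le R(Q)$. Set $\zeta_k=R(Q_{k+1})-V(Q_k^+)$. Applying (7) conditionally on $Q_k^+$ proves (2). Summing (2) yields
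$$\sum_k\mathbb E\gamma_k\le R(Q_0)-R(Q^\star)+\sum_k\mathbb E\zeta_k,\qquad \sup_kR(Q_k)\le R(Q_0)+\sum_k\zeta_k.$$
Under the summability condition, $\sum_k\zeta_k$ has finite mean. ∎

*Proof of Theorem 3.2.* Let $f(\epsilon')=R(\Phi_{\epsilon'}\Phi_\epsilon Q)$ and $S(\epsilon)=(U_j^\epsilon R(Q))_j$. By (1) and (8), $f(-\epsilon)=R(Q)$ and $\nabla f(-\epsilon)=S$, with $|S|\le\Lambda$. For $h=\min(1,r/2)/\Lambda$, the point $-\epsilon-hS$ lies in $\mathcal E$, and
$$f(-\epsilon-hS)\le R(Q)-h|S|^2+\tfrac12\Lambda h^2|S|^2\le R(Q)-\tfrac h2|S|^2.$$
This proves (5).

For the second claim, (7) and uniqueness give $\hat\epsilon\to0$ in probability. A consistent M-estimator with a smooth Lipschitz criterion and nonsingular Hessian is asymptotically normal with sandwich covariance [16, Theorem 5.23]. Thus $\sqrt B\hat\epsilon$ converges in law to a nondegenerate Gaussian vector $G$.

Let $m$ be the first layer at which (4) fails. Then $S(\epsilon)=S_m(\epsilon)+O(|\epsilon|^{m+1})$ for a nonzero homogeneous polynomial map $S_m$. Therefore $B^{m/2}S(\hat\epsilon)$ converges in law to $S_m(G)$, which is nonzero almost surely. Now apply (5). ∎

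## E Proofs of Theorem 4.1 and Corollary 4.2

In both cases, $\sigma$ is jointly continuous and extends to a bounded holomorphic function of $u$ on a horizontal strip, uniformly in $w$. In (a), this holds because expit maps a thin strip into a small neighborhood of $[0,1]$. In (b), the series converges uniformly on $|\operatorname{Im}u|\le1$.

All real $u$-derivatives of $\sigma$ are therefore bounded. Applying Grönwall's inequality to (6) verifies Assumption 2.2 uniformly over all $\eta$. It also gives the pointwise bounds
$$|\Phi_\epsilon\eta-\eta|\le C,\qquad|\Phi_\epsilon\eta-\Phi_\epsilon\tilde\eta|\le C|\eta-\tilde\eta|.$$

Let $d\rho=(g^\star/g)\,dP_W$. Its density lies in $[\kappa,1/\kappa]$, and $R(\eta)=\int\{\log(1+e^\eta)-Q^\star\eta\}\,d\rho$. The integrand is at least $\kappa|\eta|$ and is 1-Lipschitz in $\eta$. Consequently,
$$R(\eta)\ge\kappa\int|\eta|\,d\rho,\qquad|V(\eta)-V(\tilde\eta)|\le C\int|\eta-\tilde\eta|\,d\rho.\tag{9}$$

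**Lemma E.1** (The Return Directions Detect Every Error). *Let $\nu$ be a finite signed measure on $[0,1]^p\times\mathbb R$, and put*
$$H_\nu(a)=\int\sigma(w,u+a\cdot z(w))\,\nu(dw,du).$$
*If $\int_0^1H_\nu(ta)\,dt=0$ for all $|a|\le r/2$, then $\nu=0$.*

*Proof.* Replacing $a$ by $sa$ shows that $\int_0^sH_\nu(ta)\,dt=0$ for $0<s\le1$. Differentiating in $s$ shows that $H_\nu$ vanishes on a ball. By the strip bound, $H_\nu$ is real-analytic, so it vanishes everywhere.

*Case (a).* Fix $v\in\mathbb R^p$, and let $\nu_v$ be the image of $\nu$ under $(w,u)\mapsto u+v\cdot w$. Differentiating in the intercept gives
$$\int\sigma'(x+a_0)\,\nu_v(dx)=0\qquad\text{for every }a_0.$$
The function $\sigma'=\varphi''(q)q(1-q)$, with $q=\operatorname{expit}u$, decays exponentially and is not identically zero. Its Fourier transform is thus analytic near the real line and has isolated zeros. Taking Fourier transforms in $a_0$ and using continuity gives $\hat\nu_v=0$. So $\hat\nu$ vanishes at all frequencies $(\xi v,\xi)$. These are dense, and hence $\nu=0$.

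*Case (b).* Here
$$H_\nu(a)=\sum_j2^{-j}e^{-\xi_j}\operatorname{Re}\big\{e^{i\xi_ja}\hat\nu(\omega_j,\xi_j)\big\}.$$
Multiply by $e^{-i\xi_ja}$, average over $[-t,t]$, and let $t\to\infty$. The frequencies are distinct and positive, so $\hat\nu(\omega_j,\xi_j)=0$ for every $j$. Density, continuity and conjugate symmetry give $\nu=0$. ∎

For $M,\delta>0$, define the set of inaccurate fits
$$\mathcal S_{M,\delta}=\Big\{\eta:R(\eta)\le M,\ \int(Q-Q^\star)^2d\rho\ge\delta\Big\}.$$

**Lemma E.2** (A Useful Kick Exists). *There is $c>0$ such that every $\eta\in\mathcal S_{M,\delta}$ admits an $\epsilon\in\mathcal E$ with $\gamma(\eta,\epsilon)\ge c$.*

*Proof.* Otherwise there are $\eta_i\in\mathcal S_{M,\delta}$ with $\sup_\epsilon\gamma(\eta_i,\epsilon)\to0$. Let $\nu_i$ be the image of the signed measure $(Q_i-Q^\star)\rho$ under $w\mapsto(w,\eta_i(w))$. These measures have bounded total variation and are tight by (9). Applying Prokhorov's theorem to their positive and negative parts gives a subsequence converging weakly to some $\nu$.

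For $\epsilon=(a,0)$ the flow is a translation, so (3) gives
$$U_d^\epsilon R(\eta_i)=\int_0^1H_{\nu_i}(ta)\,dt.$$
By (5), this tends to zero for every $|a|\le r/2$. Lemma E.1 implies $\nu=0$.

Choose a continuous $f$ with $\int|f-Q^\star|\,d\rho<\delta/2$. Since $|Q_i-Q^\star|\le1$,
$$\delta\le\int(Q_i-Q^\star)^2d\rho\le\int\{\operatorname{expit}u-f(w)\}\,d\nu_i+\delta/2.$$
The last integral tends to zero, a contradiction. ∎

**Lemma E.3** (Mini-Batches Produce Every Kick Approximately). *Given $M,\delta'>0$, there is $B_0$ such that, for every $B\ge B_0$, every $\eta$ with $R(\eta)\le M$, and every $\epsilon\in\mathcal E$, the kick $\hat\epsilon$ from a batch of size $B$ satisfies*
$$\mathbb P\Big(\int|\Phi_{\hat\epsilon}\eta-\Phi_\epsilon\eta|\,d\rho\le\delta'\Big)\ge\kappa^B/2.$$

*Proof.* Obtain $\tilde P$ from $P_0$ by replacing $Q^\star$ with $\operatorname{expit}(\Phi_\epsilon\eta)$. Then $d\tilde P/dP_0\le1/\kappa$. It suffices to show that the event has probability at least $1/2$ for a batch drawn from $\tilde P$.

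Under $\tilde P$, the risk is minimized pointwise at $\Phi_\epsilon\eta$. Put $\Delta=\Phi_{\hat\epsilon}\eta-\Phi_\epsilon\eta$. Both endpoints lie within $C$ of $\eta$, and $\operatorname{expit}'(u)\ge e^{-|u|}/4$. The excess risk is therefore at least $c\int e^{-|\eta|}\Delta^2d\rho$. By (7) and Markov's inequality, this integral is at most $CB^{-1/2}$ with probability at least $1/2$.

On that event, split the domain according to whether $|\eta|\le t$. Cauchy–Schwarz, (9) and $|\Delta|\le C$ give
$$\int|\Delta|\,d\rho\le Ce^{t/2}B^{-1/4}+CM/t.$$
Choose $t$ large, and then $B_0$ large. ∎

*Proof of Theorem 4.1.* Fix $M,\delta$, and take $c$ from Lemma E.2. By (9), a sufficiently small $\delta'$ in Lemma E.3 guarantees a gain of at least $c/2$. Choose $B\ge B_0$ in the support of the batch-size law. Then
$$\mathbb E\gamma_k\ge\tfrac c4\,\kappa^B\,\mathbb P(B_k=B)\,\mathbb P(\eta_k\in\mathcal S_{M,\delta}).$$
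By Theorem 3.1 and Borel–Cantelli, the iterates almost surely visit $\mathcal S_{M,\delta}$ only finitely often. This holds simultaneously for all integers $M$ and rational $\delta>0$. Since $\sup_kR(\eta_k)<\infty$ almost surely, $Q_k\to Q^\star$ in $L^2(\rho)$, and hence in $L^2(P_W)$. Finally, $\varphi$ is Lipschitz in $q$, so $\Psi(Q_k)\to\Psi(Q^\star)$. ∎

*Proof of Corollary 4.2.* The number of completed rounds tends to infinity, so the resulting fit $\hat Q$ is $L^2$-consistent. Let $P'$ be the empirical law of the remaining observations, and let $Q^t=\operatorname{expit}(\hat\eta+t)$.

The intercept $\hat t$ is the zero of the decreasing function $t\mapsto P'[(A/g)(Y-Q^t)]$. At each fixed $t\ne0$, this function converges in probability to a number of sign opposite to $t$. Hence $\hat t=o_P(1)$.

Put $f(Q)=(A/g)(Y-Q)+Q$. The estimator is $P'Q^{\hat t}=P'f(Q^{\hat t})$. It differs from $P'f(Q^\star)$ by
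$$P'\big[(1-A/g)(\hat Q-Q^\star)\big]+\int_0^{\hat t}P'\big[(1-A/g)\operatorname{expit}'(\hat\eta+t)\big]\,dt.$$
Given $\hat Q$, both bracketed functions have mean zero. The first term has conditional variance $o_P(1/n)$. By Cauchy–Schwarz on $[-1,1]$, the second is $O_P(|\hat t|^{1/2}n^{-1/2})$. Since $f(Q^\star)-\mathbb E Q^\star(W)$ is the EIF of the treatment-specific mean, the result follows. ∎

## F Proof of Theorem 4.4

*Proof.* Fix $\Psi_1$. Let $\mathcal P$ be the space of scalar polynomials of degree at most $2p$, and put $X_2^\pi=I^{-1}\nabla(\Psi_2+\pi)$. On the open set $\{X_1\ne0\}$, define
$$G(\theta,\pi)=\big(\operatorname{ad}_{X_1}^mX_2^\pi(\theta)\big)_{m=0}^{2p-1}\in\mathbb R^{p\times2p}.$$
This map is affine in $\pi$. We show that its linear part is onto at each $\theta$.

Let $v=X_1(\theta)$, and let $\pi$ be homogeneous of degree $m+1$ about $\theta$. It contributes zero to the columns with index below $m$, and $I(\theta)^{-1}\partial_v^m\nabla\pi$ to column $m$. The latter vector is arbitrary. Indeed, in orthonormal coordinates centered at $\theta$ with $v=|v|e_1$, take
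$$\pi(x)=c_1\frac{x_1^{m+1}}{(m+1)!}+\sum_{i>1}c_i\frac{x_1^mx_i}{m!},\qquad\text{so that}\qquad\partial_v^m\nabla\pi=|v|^m(c_1,\dots,c_p).$$
The columns can thus be prescribed one after another, and $G$ is a submersion.

Matrices of rank $\ell<p$ form a manifold of codimension $(p-\ell)(2p-\ell)\ge p+1$. Its preimage under $G$ has dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. For almost every $\pi$, the columns therefore span $\mathbb R^p$ throughout $\{X_1\ne0\}$. This proves the second assertion.

Now perturb both coordinates. By Fubini's theorem and symmetry, spanning holds almost surely wherever either perturbed field is nonzero. A common zero imposes $2p$ independent conditions on $(\theta,\pi_1,\pi_2)$. Since $2p>p$, the same dimension count excludes common zeros almost surely. ∎

## G Proof of Theorem 4.5

The risk $R(\theta)=F(\theta)-\theta\cdot\nabla F(\theta^\star)$ is strictly convex and attains its minimum. Hence $\mathcal K=\{R\le R(\theta_0)+1\}$ is compact.

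Choose $r_0$ so that two successive flows from a neighborhood of $\mathcal K$ exist and stay in a fixed closed ball $\mathcal K'$. Assumption 2.2 then holds for rounds starting in $\mathcal K$. After the iterates leave $\mathcal K$, the algorithm may be defined arbitrarily. Reduce $r_0$ so that Proposition 2.3 applies and $\epsilon\mapsto\Phi_\epsilon\theta^\star$ is injective on $\mathcal E$. Both are possible by the rank condition.

Put $e(\theta)=R(\theta)-R(\theta^\star)$. Strong convexity on $\mathcal K'$ gives
$$|\theta-\theta^\star|^2\le Ce(\theta),\qquad e(\theta)\le C|\nabla R(\theta)|^2.\tag{10}$$

**Lemma G.1** (Proportional Gain). *There is $c_1\in(0,1)$ such that $\mathbb E\gamma(\theta,\hat\epsilon)\ge c_1e(\theta)$ for all $\theta\in\mathcal K$, where the expectation is over the small batch and its size.*

*Proof.* Otherwise, by (10), there are $\theta_i\in\mathcal K\setminus\{\theta^\star\}$ with
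$$\mathbb E\gamma(\theta_i,\hat\epsilon)\big/|\nabla R(\theta_i)|^2\to0.\tag{11}$$
Pass to a subsequence along which $\theta_i\to\bar\theta$ and $\nabla R(\theta_i)/|\nabla R(\theta_i)|\to v$.

There are $j$ and $|\epsilon|<r/2$ with $v\cdot U_j^\epsilon(\bar\theta)\ne0$. If not, all Taylor terms of (3) would be orthogonal to $v$, contrary to Definition 4.3. Put $\tilde\theta=\Phi_\epsilon\bar\theta$.

Let $E_\delta$ be the event that the batch mean of $T$ lies within $\delta$ of $\nabla F(\tilde\theta)$. It has positive probability for every $\delta>0$. This follows from the law of large numbers under $P_{\tilde\theta}$, the equivalence of $P_{\tilde\theta}$ and $P_0$, and the unbounded support of the batch size.

On $E_\delta$, the average batch loss is within $C\delta$ of $F(\theta)-\theta\cdot\nabla F(\tilde\theta)$ throughout $\mathcal K'$. The latter function has the unique minimizer $\tilde\theta$, and the feasible points $\Phi_\epsilon\theta_i$ converge to $\tilde\theta$. For small $\delta$ and large $i$, the kicked point $\Phi_{\hat\epsilon}\theta_i$ therefore lies in any prescribed neighborhood of $\tilde\theta$, on all of $E_\delta$.

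If $\bar\theta\ne\theta^\star$, then (5) gives $V(\tilde\theta)<R(\bar\theta)$. By continuity of $V$, the gain on $E_\delta$ is bounded away from zero. This contradicts (11).

If $\bar\theta=\theta^\star$, then injectivity and compactness force $\hat\epsilon$ to be close to $\epsilon$ on $E_\delta$. Thus $|\hat\epsilon|\le r/2$ and $|U_j^{\hat\epsilon}R(\theta_i)|\ge c|\nabla R(\theta_i)|$ there. Inequality (5) again contradicts (11). ∎

*Proof of (i).* Let $\Omega_k=\{\theta_0,\dots,\theta_k\in\mathcal K\}$ and $e_k=e(\theta_k)$. By (2), leaving $\mathcal K$ requires the errors $\zeta_k$ accumulated up to the exit to exceed one. Markov's inequality gives $\mathbb P(\Omega_K^c)\le CKN^{-1/2}$.

Work on $\Omega_k$. Let $\theta^\circ$ minimize $R$ on the submodel through $\theta_k^+$, so that $e(\theta^\circ)\le e_k$. The average loss on the return batch is $R(\theta)-\xi\cdot\theta$, where $\xi$ is the centered batch mean of $T$ and $\mathbb E|\xi|^2\le C/N$. By minimality, (10) and $e_{k+1}\le e_k+\zeta_k$,
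$$\zeta_k\le\xi\cdot(\theta_{k+1}-\theta^\circ)\le C|\xi|\big(\sqrt{e_k}+\sqrt{\zeta_k}\big).$$
Young's inequality gives $\zeta_k\le(c_1/2)e_k+C|\xi|^2$. Together with (2) and Lemma G.1, this yields
$$\mathbb E[e_{k+1}\mathbf 1_{\Omega_{k+1}}]\le(1-c_1/2)\,\mathbb E[e_k\mathbf 1_{\Omega_k}]+C/N.$$
Iterate and apply (10). ∎

*Proof of (ii).* Part (i) gives $|\theta_K-\theta^\star|=o_P(n^{-1/4})$. Since $\nabla R_n(\theta)=\nabla F(\theta)-P_nT$, also $P_nD^*(\theta_K)=o_P(n^{-1/4})$. By Proposition 2.3, the final step $\epsilon$ has the same order. It is therefore interior with probability tending to one, and both $\hat\theta-\theta^\star$ and $\nabla R_n(\hat\theta)$ are $o_P(n^{-1/4})$.

The first-order condition is $\nabla R_n(\hat\theta)\cdot\partial_{\epsilon_j}\Phi_\epsilon\theta_K=0$, and $\partial_{\epsilon_j}\Phi_\epsilon\theta_K=X_j(\theta^\star)+o_P(n^{-1/4})$. Hence
$$X_j(\theta^\star)\cdot\nabla R_n(\hat\theta)=o_P(n^{-1/2}).$$
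Substitute the expansion
$$\nabla R_n(\hat\theta)=I(\theta^\star)(\hat\theta-\theta^\star)-\{P_nT-\nabla F(\theta^\star)\}+o_P(n^{-1/2}).$$
Since $IX_j=\nabla\Psi_j$ and $D_j^*=X_j\cdot(T-\nabla F)$, we obtain
$$\nabla\Psi_j(\theta^\star)\cdot(\hat\theta-\theta^\star)=P_nD_j^*(\theta^\star)+o_P(n^{-1/2}).$$
The Taylor remainder of $\Psi_j$ is $O(|\hat\theta-\theta^\star|^2)=o_P(n^{-1/2})$, which completes the proof. ∎
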